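\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\setA}{\mathbb{A}}
\newcommand{\setB}{\mathbb{B}}
\newcommand{\setD}{\mathbb{D}}
\newcommand{\setG}{\mathbb{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dif}{\,\mathrm{d}}

\title[Time-Frequency Limiting on Abelian Groups]{Eigenvalues of Time-Frequency Limiting Operators on Abelian Groups: A Corrected Hypothesis and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Time-frequency limiting operators measure how many band-limited signals fit into a given time set. Zhu and Wakin stated that, on any locally compact abelian group, the eigenvalues of these operators cluster at $0$ and $1$, with about $|\setA||\setB|$ of them near $1$, when the band $\setB$ is fixed and the time sets $\setA$ exhaust the group. That statement is false as printed, already on the integers. For time sets and bands of finite positive measure, we prove all of its conclusions with exhaustion replaced by a F{\o}lner-type hypothesis: the time sets are asymptotically invariant under every shift at which the band-limiting kernel is nonzero. The conclusions in turn imply this hypothesis, so it cannot be weakened. Our proof integrates one instance of Parseval's identity over two sets. It keeps Landau's strategy of comparing two moments, but it needs no trace formula and never squares the operator.
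\end{abstract}

\maketitle

\section{Introduction}

Our subject is the extension to groups of a classical dimension count for signals. We begin by recalling that count.

\subsection{Time- and band-limited signals}

About $2WT$ orthogonal signals with frequencies in $[-W,W]$ can have most of their energy in an interval of length $T$. Landau, Pollak, and Slepian \cite{SP,LP} made this precise through the operator that truncates a signal in time, then in frequency, and then in time again. For large $T$, roughly $2WT$ of its eigenvalues are near $1$, and comparatively few of the others are far from $0$.

\subsection{The extension to locally compact abelian groups}

Let $\setG$ be a locally compact abelian group with dual $\widehat\setG$, and write $|\cdot|$ for Haar measure on either group. A time set $\setA\subset\setG$ and a band $\setB\subset\widehat\setG$, both of finite positive measure, determine a time-frequency limiting operator $\calO_{\setA,\setB}$ (see Section~\ref{sec:prelim}). Its eigenvalues are denoted by $\lambda_\ell(\calO_{\setA,\setB})$, and $\calN(\calO_{\setA,\setB};I)$ counts those in an interval $I$, with multiplicity.

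The main theorem of Zhu and Wakin \cite[Theorem 3]{ZW} concerns a fixed band $\setB$ and a family of time sets $\setA_\tau$, $\tau>0$. It asserts that, for $\epsilon\in(0,\frac12)$ and as $\tau\to\infty$,
\begin{align}
\sum_\ell\lambda_\ell(\calO_{\setA_\tau,\setB})&=|\setA_\tau||\setB|,\label{eq:first}\\
\sum_\ell\lambda_\ell^2(\calO_{\setA_\tau,\setB})&=|\setA_\tau||\setB|-o(|\setA_\tau||\setB|),\label{eq:second}\\
\frac{\calN(\calO_{\setA_\tau,\setB};[1-\epsilon,1])}{|\setA_\tau|}&\longrightarrow|\setB|,\label{eq:top}\\
\calN(\calO_{\setA_\tau,\setB};(\epsilon,1-\epsilon))&=o\left(\frac{|\setA_\tau||\setB|}{\epsilon(1-\epsilon)}\right).\label{eq:middle}
\end{align}
The hypothesis in \cite{ZW} is that the time sets have null boundaries and \emph{exhaust} the group, meaning that
\begin{equation}\label{eq:E}
|\setD\setminus\setA_\tau|\longrightarrow0\quad\text{for every compact }\setD\subset\setG.\tag{E}
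\end{equation}

This hypothesis is not sufficient. It controls $\setA_\tau$ near each fixed point, whereas most of $\setA_\tau$ may lie far away and be full of holes. The relevant property is familiar from Szeg\H{o}-type theorems: a fixed shift should move only a vanishing fraction of $\setA_\tau$ out of $\setA_\tau$. This is the F{\o}lner condition. B\'edos \cite{Bedos} proved a Szeg\H{o} theorem under it on discrete abelian groups, and Nikolski and Pushnitski \cite{NP} showed that exhaustion cannot take its place. Linnik \cite{Linnik} had earlier given necessary and sufficient conditions for the canonical eigenvalue distribution of a class of Toeplitz operators on locally compact abelian groups. More recently, Schroth \cite{Schroth} characterized eigenvalue accumulation by the F{\o}lner condition, together with unimodularity, for localization operators arising from square-integrable irreducible representations.

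\subsection{Contribution and paper organization}

The theorem of \cite{ZW} cannot be proved as printed, since \eqref{eq:second}, \eqref{eq:top}, and \eqref{eq:middle} can all fail under \eqref{eq:E} (Proposition~\ref{prop:false}). We therefore change the hypothesis and keep every conclusion. For an arbitrary locally compact abelian group and sets of finite positive measure, Theorem~\ref{thm:main} derives \eqref{eq:first}--\eqref{eq:middle} from a F{\o}lner condition adapted to $\setB$. Theorem~\ref{thm:converse} shows that this condition is necessary. Thus Theorem~\ref{thm:main} covers every such family for which the conclusions in \cite{ZW} are true.

Our main contribution is the proof of Theorem~\ref{thm:main}. The usual argument, which goes back to Landau \cite{Landau67,Landau75}, evaluates the traces of the operator and of its square and then compares them. We replace both evaluations by a single pointwise identity. Remark~\ref{rem:compare} compares the result with the shortest earlier proof that we know and credits the ingredients.

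Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the results and applies them to common time domains. The proofs are in the appendices, and the proof of Theorem~\ref{thm:main} depends only on Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier analysis on the group}

We write $\setG$ additively, let $\chi_\xi$ be the character indexed by $\xi\in\widehat\setG$, and set $\widehat x(\xi)=\int_\setG x(g)\overline{\chi_\xi(g)}\dif g$. The Haar measures are normalized so that the Fourier transform is unitary on $L_2$; this is Plancherel's theorem \cite[Section 1.6]{Rudin}.

All time sets and bands in this paper are Borel sets of finite positive measure. (Finiteness of $|\setB|$ is implicit in \cite{ZW}, since \eqref{eq:second} has no meaning without it, and a null band gives the zero operator.) Nothing is assumed about boundaries. The \emph{kernel} of the band $\setB$ is
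\[
K(g):=\int_\setB\chi_\xi(g)\dif\xi .
\]
It is continuous, it vanishes at infinity, and $K(0)=|\setB|$. By Plancherel's theorem,
\begin{equation}\label{eq:mass}
\int_\setG|K(g)|^2\dif g=|\setB|.
\end{equation}
After discarding null sets we may take $\setA$ and $\setB$ to be $\sigma$-compact, and $\{K\neq0\}$ is $\sigma$-compact as well. Hence our uses of the Fubini--Tonelli theorem require no countability assumption on $\setG$.

\subsection{Time-frequency limiting operators}

Let $\calT_\setA$ multiply a function by the indicator $1_\setA$, and let $\calB_\setB$ multiply its Fourier transform by $1_\setB$. Both are orthogonal projections on $L_2(\setG)$. Any $x\in L_2(\setA)$ is integrable, so $\calB_\setB x$ is the continuous function
\begin{equation}\label{eq:conv}
(\calB_\setB x)(g)=\int_\setB\widehat x(\xi)\chi_\xi(g)\dif\xi=\int_\setA K(g-h)x(h)\dif h .
\end{equation}
We regard $\calO_{\setA,\setB}:=\calT_\setA\calB_\setB\calT_\setA$ as an operator on $L_2(\setA)$, since it vanishes on the orthogonal complement. It is self-adjoint, and
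\begin{equation}\label{eq:form}
\langle\calO_{\setA,\setB}x,x\rangle=\|\calB_\setB x\|^2\le\|x\|^2,\qquad x\in L_2(\setA).
\end{equation}
It is also compact. Indeed, if $x_n\to0$ weakly in $L_2(\setA)$, then $\widehat x_n\to0$ pointwise and boundedly, so $\|\calO_{\setA,\setB}x_n\|^2\le\int_\setB|\widehat x_n|^2\to0$. By the spectral theorem, $L_2(\setA)$ has an orthonormal basis of eigenfunctions $u_\ell$. Their eigenvalues $\lambda_\ell$ lie in $[0,1]$, and at most countably many are nonzero.

\subsection{Shifts of the time set}

The fraction of $\setA$ that a shift by $h$ carries outside $\setA$ is
\begin{equation}\label{eq:delta}
\delta_\setA(h):=\frac{|(\setA+h)\setminus\setA|}{|\setA|}=\frac{\|1_{\setA+h}-1_\setA\|_{L_1}}{2|\setA|}\in[0,1].
\end{equation}
This function is continuous because translation is continuous in $L_1(\setG)$. We call its average against the probability density $|K|^2/|\setB|$ the \emph{leakage}:
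\[
\eta(\setA):=\frac1{|\setB|}\int_\setG\delta_\setA(h)\,|K(h)|^2\dif h .
\]

\section{Eigenvalue Distribution on Locally Compact Abelian Groups}\label{sec:main}

\subsection{The corrected theorem}

The leakage controls every error term in \eqref{eq:second}--\eqref{eq:middle}.

\begin{thm}\label{thm:main}
Let $\setG$ be a locally compact abelian group, and let $\setB\subset\widehat\setG$ and $\setA_\tau\subset\setG$, $\tau>0$, be Borel sets of finite positive measure. Suppose that
\begin{equation}\label{eq:F}
\lim_{\tau\to\infty}\delta_{\setA_\tau}(h)=0\quad\text{for every $h\in\setG$ with }K(h)\ne0.\tag{F}
\end{equation}
Then $\eta(\setA_\tau)\to0$, and \eqref{eq:first}--\eqref{eq:middle} hold for every $\epsilon\in(0,\frac12)$.

More precisely, let $\setA$ be any Borel set of finite positive measure, and put $c=|\setA||\setB|$ and $\eta=\eta(\setA)$. Then the eigenvalues of $\calO_{\setA,\setB}$ satisfy
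\begin{equation}\label{eq:moments}
\sum_\ell\lambda_\ell=c,\qquad\sum_\ell\lambda_\ell(1-\lambda_\ell)=c\eta,
\end{equation}
and for every $\epsilon\in(0,\frac12)$,
\begin{equation}\label{eq:counts}
\bigl|\calN(\calO_{\setA,\setB};[1-\epsilon,1])-c\bigr|\le\frac{c\eta}{\epsilon},\qquad
\calN(\calO_{\setA,\setB};(\epsilon,1-\epsilon))\le\frac{c\eta}{\epsilon(1-\epsilon)}.
\end{equation}
\end{thm}

Appendix~\ref{app:main} contains the proof. The idea is to pass each eigenfunction through the filter $\calB_\setB$ and add up the output powers at each point of $\setG$. The total output energy is the first sum in \eqref{eq:moments}, and the energy that falls outside $\setA$ is the second. Since $\eta$ does not depend on $\epsilon$, the estimate \eqref{eq:middle} is uniform in $\epsilon$.

\begin{remark}\label{rem:compare}
The proof is related to earlier work as follows.
\begin{itemize}[leftmargin=*]
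\item The argument in \cite[Appendix B]{ZW} cites a theorem expressing a trace as the integral of a kernel over the diagonal. It then computes the kernel and the trace of $\calO_{\setA,\setB}^2$, and reaches \eqref{eq:top} through separate chains of upper and lower estimates.

\item The shortest route that we know in the literature is that of Alvarez, Camper, and Mitkovski \cite[Lemma 2.1 and Theorem 2.2]{ACM}. They prove the counterparts of \eqref{eq:moments} and of the first bound in \eqref{eq:counts} for continuous Parseval frames on $\sigma$-compact, locally compact metric spaces, and they take vanishing leakage as a hypothesis. They represent the operator as an integral of rank-one operators converging in trace norm, deduce a formula for the trace of a product, evaluate two traces, and read these as eigenvalue sums. Here those steps are replaced by integrating the scalar identity \eqref{eq:key}. No trace-class or Hilbert--Schmidt theory, operator-valued integral, or squared operator is needed. This is the simplification that we claim.

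\item We do not claim the estimates or the individual ingredients as new. Comparing the first two moments is Landau's method \cite{Landau67,Landau75}, and the energy relations \eqref{eq:energy} go back to Slepian and Pollak \cite{SP}. An analogue of \eqref{eq:key} for spectrograms is used by Abreu, Gr\"ochenig, and Romero \cite{AGR}. The passage from \eqref{eq:moments} to \eqref{eq:counts} by a scalar inequality is standard; see \cite{AGR}, \cite[Lemma 4.3]{LS}, and \cite{ACM}.
\end{itemize}
\end{remark}

\subsection{Why the hypothesis must change}

The next example shows that \eqref{eq:E} does not suffice. It adapts the construction in \cite[Examples 2.5 and 2.7]{NP}, with a band chosen so that almost all eigenvalues are known exactly.

\begin{prop}\label{prop:false}
Let $\setG=\Z$ with counting measure, let $\setB=[-\frac14,\frac14]\subset\R/\Z$, and with $N=\lceil\tau\rceil$ let
\[
\setA_\tau=\{n\in\Z:|n|\le2N\}\cup\{n\in2\Z:|n|\le2N^2\}.
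\]
These sets have empty boundaries and increase to $\Z$. Nevertheless, all but at most $4N$ of the $2N^2+2N+1$ eigenvalues of $\calO_{\setA_\tau,\setB}$ equal $\frac12$. Consequently \eqref{eq:second} fails, and \eqref{eq:top} and \eqref{eq:middle} fail for every $\epsilon\in(0,\frac12)$.
\end{prop}

See Appendix~\ref{app:false} for the proof. The faulty step in \cite[Appendix B]{ZW} is an exchange of limits. The convergence $\int_{\setA_\tau-h}|K|^2\to|\setB|$ is obtained for each fixed $h$ and is then integrated over $h\in\setA_\tau$, a set that itself grows with $\tau$.

No hypothesis weaker than \eqref{eq:F} can repair the statement, for any band.

\begin{thm}\label{thm:converse}
Let $\setG$ be a locally compact abelian group, and let $\setB\subset\widehat\setG$ and $\setA_\tau\subset\setG$, $\tau>0$, be Borel sets of finite positive measure. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
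\item condition \eqref{eq:F} holds;
\item the second-moment formula \eqref{eq:second} holds;
\item the limit \eqref{eq:top} holds for every $\epsilon\in(0,\frac12)$.
\end{enumerate}
\end{thm}

We prove this in Appendix~\ref{app:converse} by averaging a triangle inequality for $\delta_\setA$, a device that also appears in \cite[Proposition 3.2]{Schroth}. The main theorem of \cite{Schroth} is the closest analogue that we know. Necessity is also shown on $\Z$ in \cite[Proposition 2.4]{NP}, where the symbol is chosen to suit the time sets rather than fixed in advance.

\subsection{Application: Common time domains}

Condition \eqref{eq:F} is easy to check in the standard settings. In the first three cases below, the theorem of \cite{ZW} holds with its original hypothesis.

\begin{cor}\label{cor:common}
For a band and time sets of finite positive measure, \eqref{eq:first}--\eqref{eq:middle} hold in each of the following cases:
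\begin{enumerate}[label=\textup{(\alph*)}]
\item $\setG$ is compact and \eqref{eq:E} holds;
\item $\setG=\R^n$, each $\setA_\tau$ is convex, and \eqref{eq:E} holds;
\item $\setG=\R^n$, $\setA_\tau=Q_\tau\setA$ for invertible matrices $Q_\tau$ and a fixed bounded set $\setA$, and \eqref{eq:E} holds;
\item $\setG=\R^n$, $\setA_\tau=Q_\tau\setA$ for invertible matrices $Q_\tau$ and a fixed set $\setA$, and $\|Q_\tau^{-1}\|\to0$;
\item $\setG=\R^n$ or $\Z^n$, and the $\setA_\tau$ are coordinate boxes whose shortest side tends to infinity.
\end{enumerate}
\end{cor}

The verification is in Appendix~\ref{app:common}. Linear images as in (c) and (d) are studied in \cite{Landau75,Fran}. Case (e) includes the usual windows $[0,T]$ and $\{0,\dots,N-1\}$, which do not satisfy \eqref{eq:E}.

\begin{remark}
Boundedness cannot be dropped from (c). Take $\setA=\{(s,t)\in\R^2:|t|<e^{-|s|}\}$ and $Q_\tau=\operatorname{diag}(1,\tau)$. The sets $\setA_\tau=Q_\tau\setA$ have null boundaries and increase to $\R^2$. For $h=(s,0)$ with $s\ne0$, however, $\delta_{\setA_\tau}(h)=\delta_\setA(h)$ is a positive constant. Since $K(h)\neq0$ for small $s$, condition \eqref{eq:F} fails for every band. By Theorem~\ref{thm:converse}, so does \eqref{eq:second}.
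\end{remark}

\subsection{Questions}

Proposition~\ref{prop:false} shows that the eigenvalues can have a limiting distribution even when \eqref{eq:F} fails. In the spirit of the examples in \cite{NP}, one may ask for a description of all such limits.

\begin{question}
For a fixed band, which measures on $(0,1]$ are vague limits of the eigenvalue counting measures, divided by $|\setA_\tau|$, along families satisfying \eqref{eq:E}?
\end{question}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $v_\ell=\calB_\setB u_\ell$. Then $\|v_\ell\|^2=\lambda_\ell$ by \eqref{eq:form}, and the eigenvalue equation says that $v_\ell=\lambda_\ell u_\ell$ almost everywhere on $\setA$. Hence
\begin{equation}\label{eq:energy}
\int_\setG|v_\ell|^2=\lambda_\ell,\qquad\int_{\setG\setminus\setA}|v_\ell|^2=\lambda_\ell-\lambda_\ell^2 .
\end{equation}
By \eqref{eq:conv}, $v_\ell(g)$ is the inner product in $L_2(\setA)$ of $u_\ell$ with $\overline{K(g-\cdot)}$. Parseval's identity for the basis $(u_\ell)$, followed by the substitution $h\mapsto g-h$, gives
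\begin{equation}\label{eq:key}
\sum_\ell|v_\ell(g)|^2=\int_\setA|K(g-h)|^2\dif h=\int_\setG1_{\setA+h}(g)\,|K(h)|^2\dif h
\end{equation}
for every $g\in\setG$. The sum is countable, since $v_\ell\equiv0$ when $\lambda_\ell=0$. Integrate \eqref{eq:key} over $g\in\setG$ and over $g\in\setG\setminus\setA$. By Tonelli's theorem, \eqref{eq:energy}, and \eqref{eq:mass},
\[
\sum_\ell\lambda_\ell=\int_\setG|\setA+h|\,|K(h)|^2\dif h=c,\qquad
\sum_\ell(\lambda_\ell-\lambda_\ell^2)=\int_\setG|(\setA+h)\setminus\setA|\,|K(h)|^2\dif h=c\eta .
\]
This is \eqref{eq:moments}.

Next, every $\lambda\in[0,1]$ satisfies
\[
\bigl|1_{[1-\epsilon,1]}(\lambda)-\lambda\bigr|\le\frac{\lambda(1-\lambda)}{\epsilon},\qquad
1_{(\epsilon,1-\epsilon)}(\lambda)\le\frac{\lambda(1-\lambda)}{\epsilon(1-\epsilon)}.
\]
In the first inequality, either the left side is $1-\lambda$ and $\lambda\ge1-\epsilon>\epsilon$, or it is $\lambda$ and $1-\lambda>\epsilon$. The second follows from the concavity of $\lambda(1-\lambda)$. Summing over the eigenvalues gives \eqref{eq:counts}.

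Finally, under \eqref{eq:F} the functions $\delta_{\setA_\tau}|K|^2$ tend to $0$ pointwise and are bounded by the integrable function $|K|^2$. Dominated convergence, applied along any sequence $\tau_k\to\infty$, shows that $\eta(\setA_\tau)\to0$. Now \eqref{eq:first}--\eqref{eq:middle} follow from \eqref{eq:moments} and \eqref{eq:counts}.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
The set $\setA_\tau$ has $2N^2+1$ even points and $2N$ odd points. Here $K(0)=\frac12$ and $K(n)=\sin(\pi n/2)/(\pi n)$ for $n\ne0$, so $K$ vanishes at the nonzero even integers. If $x$ is supported on the even points of $\setA_\tau$, then $\calO_{\setA_\tau,\setB}x$ therefore agrees with $x/2$ at every even point. Agreement at the odd points imposes $2N$ linear conditions. Thus the eigenvalue $\frac12$ has multiplicity at least $2N^2+1-2N=|\setA_\tau|-4N$.

The remaining eigenvalues lie in $[0,1]$, and $4N=o(|\setA_\tau|)$. It follows that
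\[
\frac{\sum_\ell\lambda_\ell^2}{|\setA_\tau|}\to\frac14,\qquad
\frac{\calN(\calO_{\setA_\tau,\setB};[1-\epsilon,1])}{|\setA_\tau|}\to0,\qquad
\frac{\calN(\calO_{\setA_\tau,\setB};(\epsilon,1-\epsilon))}{|\setA_\tau|}\to1 .
\]
Since $|\setB|=\frac12$, formulas \eqref{eq:second}--\eqref{eq:middle} would make these limits $\frac12$, $\frac12$, and $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (iii). To see that (iii) implies (ii), note that
\[
(1-\epsilon)^2\,\calN(\calO_{\setA_\tau,\setB};[1-\epsilon,1])\le\sum_\ell\lambda_\ell^2\le\sum_\ell\lambda_\ell=|\setA_\tau||\setB| .
\]
Divide by $|\setA_\tau||\setB|$, let $\tau\to\infty$, and then let $\epsilon\to0$.

Now assume (ii). By \eqref{eq:moments}, this means that $\eta(\setA_\tau)\to0$. Fix $h$ with $K(h)\ne0$ and put
\[
w(g)=\min\{|K(g)|^2,|K(g+h)|^2\}.
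\]
This function is continuous, nonnegative, and positive at $g=0$, so $\int_\setG w>0$. The $L_1$ expression in \eqref{eq:delta} and the triangle inequality give $\delta_{\setA_\tau}(h)\le\delta_{\setA_\tau}(g)+\delta_{\setA_\tau}(g+h)$ for all $g$. Multiplying by $w(g)$ and integrating, we obtain
\[
\delta_{\setA_\tau}(h)\int_\setG w(g)\dif g\le2\int_\setG\delta_{\setA_\tau}(g)\,|K(g)|^2\dif g=2|\setB|\,\eta(\setA_\tau)\longrightarrow0 .
\]
This proves (i).
\end{proof}

\section{Proof of Corollary~\ref{cor:common}}\label{app:common}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $\delta_{\setA_\tau}(h)\to0$ for each $h\in\setG$.

(a) We have $|(\setA_\tau+h)\setminus\setA_\tau|\le|\setG\setminus\setA_\tau|\to0$, while $|\setA_\tau|\to|\setG|>0$.

(b) Fix $p\in\R^n$. By \eqref{eq:E}, for large $\tau$ the set $\setA_\tau$ contains a point in each of the $2^n$ open orthants with vertex $p$. No hyperplane strictly separates $p$ from all these points, so $p\in\setA_\tau$ by convexity. In particular, given $R>1$, both $0$ and $Rh$ eventually lie in $\setA_\tau$. Convexity then places $(1-\frac1R)\setA_\tau+h$ inside both $\setA_\tau+h$ and $\setA_\tau$. Hence $\delta_{\setA_\tau}(h)\le1-(1-\frac1R)^n$, and $R$ is arbitrary.

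(c) and (d). In case (d), $\delta_{Q_\tau\setA}(h)=\delta_\setA(Q_\tau^{-1}h)\to\delta_\setA(0)=0$ by continuity. In case (c), suppose that $\setA$ lies in the ball of radius $r$ about the origin. The smallest singular value of $Q_\tau$ is $1/\|Q_\tau^{-1}\|$, so $Q_\tau\setA$ lies in a slab of half-width $r/\|Q_\tau^{-1}\|$ centered at the origin. A centered slab of half-width at most $M$ omits a part of the ball of radius $2M$ whose measure is bounded below by a positive constant depending only on $M$ and $n$. Thus \eqref{eq:E} forces the half-widths to tend to infinity, and case (d) applies.

(e) A box $\setA$ with side lengths $N_1,\dots,N_n$ (numbers of points, in the case of $\Z^n$) satisfies $\delta_\setA(h)\le\sum_i|h_i|/N_i$.
\end{proof}

\end{document}
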